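\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cenc}{c_{\mathrm{enc}}}
\newcommand{\cdec}{c_{\mathrm{dec}}}
\newcommand{\qbar}{\bar q}
\newcommand{\A}{\mathcal A}
\newcommand{\Ap}{\mathcal A_{\mathrm{prior}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aut}{\mathrm{Aut}}

\title{Every Well-Resolved VAE Has Twins That Share\\ Its Report but Not Its Codebook Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pipeline that uses a variational autoencoder (VAE) as a discrete code needs
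its written and read codes to agree. \citet{hayashi-b} built two VAEs with
identical training reports and with agreements one and zero. That pair has
uniform code masses and purpose-built code maps, so it does not tell us whether
a given model is ambiguous. We prove that every VAE with a Gaussian prior is
ambiguous once its posteriors are nearly disjoint and occupy little prior mass,
provided each pair of codes can occur. Smooth changes of latent coordinates
preserve the standard report and each posterior mean exactly, and move
agreement over nearly the whole interval that the code histograms allow. The
loss at the ends of this interval has optimal order, and the result survives
refitting the code maps. For Gaussian encoders at any rate, one crossing of
code boundaries suffices to leave agreement undetermined. Finally, we settle
the open case of non-uniform masses. If all relabeling-invariant summaries of
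the code table are reported too, and both histograms equal $\nu$, the largest
hidden difference in agreement is exactly the mass of the codes tied in $\nu$.
The pair attaining it has equal posterior moments of every order.
\end{abstract}

\section{Introduction}

Clustering or tokenizing the latent space of a VAE \citep{kingma} puts two
partitions on it. One assigns the code that a latent is written as, and the
other the code that it is read as. Their \emph{agreement} is the probability
that the two codes coincide on encoded data. A training report lists the
evidence lower bound (ELBO), its terms, and several usage statistics. One would
like to know how much these numbers say about agreement.

The Invisibility theorem of \citet[Theorem~1]{hayashi-b} shows that they can
say nothing. It exhibits two models that match on a large package of
diagnostics and have agreements one and zero. A variant also matches posterior
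means, and aggregate moments below a chosen degree. An orbit form shows that
prior-preserving maps leave the ELBO of any model unchanged. The orbit form
does not control the code histograms, controls active units only for
translations, and does not determine which agreements occur. The paper lists
three things that remain outside the theorem (its Appendix~A.3): genericity,
code maps refit to each model, and the full package at non-uniform masses.

In this work we treat all three. Our starting point is a given VAE with its own
decoder and code maps. We change its latent coordinates so that every posterior
mean stays in place while the table of written against read codes becomes a
prescribed one. The difficulty is that many quantities must be preserved
exactly and at once. We first solve the problem with randomized changes of
coordinates, where it is convex. A fixed-point argument then removes the
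randomness without introducing any error.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that a well-resolved VAE has smooth twins with any code table
whose entries exceed an explicit $\eps$. Its standard report constrains
agreement essentially through the histograms alone, for fixed and for refit
maps (Theorem~\ref{thm:main}, Corollary~\ref{cor:range}).
\item We give a local result for Gaussian encoders that needs no assumption on
the rate. One version keeps both code maps, and the other keeps the entire
encoder (Theorem~\ref{thm:local}).
\item We determine exactly which pairs of tables the full package cannot
separate, at arbitrary masses, and realize each pair with all posterior moments
equal (Theorem~\ref{thm:ties}).
\end{itemize}

\section{Setup: one model, many coordinates}

A \emph{configuration} $C$ consists of a data law, a prior $p$, an encoder
$q(z\mid x)$, a decoder $p(x\mid z)$, and measurable maps $\cenc,\cdec$ from
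the latent space to $[K]=\{1,\dots,K\}$, where $K\ge2$. Put
$\qbar=\E_xq(\cdot\mid x)$ and $G_{ij}=\{\cenc=i,\ \cdec=j\}$. A \emph{table}
is a probability distribution on $[K]^2$. The table of $C$ is
$T(i,j)=\qbar(G_{ij})$, with row sums $r$ and column sums $c$. Agreement is
$\A=\sum_iT(i,i)$, and prior agreement is $\Ap=\sum_ip(G_{ii})$.

\begin{definition}[Package and report]
The \emph{package} of \citet{hayashi-b} has seven items:
(m1) each example's reconstruction term $\E_{q(z\mid x)}\log p(x\mid z)$;
(m2) its rate $\KL(q(\cdot\mid x)\Vert p)$;
(m3) its ELBO, log-likelihood and variational gap, together with the law of
generated data;
(m4) $I(x;z)$ and the active-unit statistics $\mathrm{Var}_x\E[z_k\mid x]$;
(m5) the vectors $r$ and $c$;
(m6) all functions of $T$ that are invariant under separate permutations of
rows and columns;
(m7) $\Ap$.
The \emph{report} is the package without (m6).
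\end{definition}

In Sections~\ref{sec:main} and~\ref{sec:local} the prior is $N(0,I_d)$ with
$d\ge2$, and the data law is uniform on distinct points $x_1,\dots,x_N$. Rates
and reconstruction terms are finite. The posterior $q_n=q(\cdot\mid x_n)$ has
mean $m_n$ and density $\ell_n=dq_n/dp$, and $\bar\ell=N^{-1}\sum_n\ell_n$.

Let $\cG$ be the group of $C^\infty$ diffeomorphisms of $\R^d$ that preserve
$p$ and equal the identity outside a compact set. For $\sigma\in\cG$, the model
$C^\sigma$ has posteriors $\sigma_\#q_n$ and decoder $p(x\mid\sigma^{-1}z)$. By
a change of variables it has the same (m1)--(m3) and $I(x;z)$ as $C$
\citep[Theorem~1(II)]{hayashi-b}. We call $C^\sigma$ a \emph{twin} if each
$\sigma_\#q_n$ still has mean $m_n$. A twin therefore shares (m1)--(m4).

Code maps are \emph{fixed} if the new model inherits them. They are
\emph{refit} if they are recomputed by a procedure of the following form. The
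map $\cenc$ and centres $\mu_1,\dots,\mu_K$ are functions of
$(m_1,\dots,m_N)$, as in $k$-means or a mixture fit with a fixed seed. The code
$\cdec(z)$ is a function of the decoder output $p(\cdot\mid z)$ and the
prototypes $p(\cdot\mid\mu_k)$, as in a nearest-prototype rule.

\paragraph{Scope.}
Theorems~\ref{thm:main} and~\ref{thm:local} concern the report. No statement
about all models can include (m6), because the full package determines $T$
whenever neither histogram has a tie (Theorem~\ref{thm:ties}). Our models
contain an extra smooth invertible layer, so they need not lie in the original
network architecture.

\section{Universal invisibility}
\label{sec:main}

\begin{definition}[Resolution]
For $L>0$, a configuration is \emph{$(\eta,L)$-resolved} if there are disjoint
sets $S_1,\dots,S_N$ with $q_n(S_n)\ge1-\eta$ and $p(\bigcup_nS_n)\le e^{-L}$.
It has \emph{scale} $D\ge1$ if $\E_{q_n}(u\cdot z)^2\le D^2$ for all $n$ and
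all unit vectors $u$, and $p(G_{ij})\ge e^{-D^2/2}$ for all $i,j$.
\end{definition}

A finite scale exists whenever every cell has positive prior mass. For discrete
data the report itself certifies resolution. Take
$S_n=\{z:p(x_n\mid z)>\frac12\}$. By Markov's inequality one may use
\[
\eta=\max_n\frac{-\E_{q_n}\log p(x_n\mid z)}{\log2},\qquad
e^{-L}=2\sum_np(x_n).
\]
Thus perfect reconstruction gives $\eta=0$. If inference is also exact and all
rates equal $R$, then $L=R-\log(2N)$.

\begin{theorem}[Universal invisibility]\label{thm:main}
Let $C$ be $(\eta,L)$-resolved with scale $D$, and put
\[
\eps=\eta+\frac{6D}{\sqrt L}.
\]

\textbf{(I) Any table, fixed maps.} Every table whose entries exceed $\eps$ is
the table of a twin of $C$. The twin has exactly the same (m1)--(m4) and (m7).

\textbf{(I$'$) Free means.} Every table whose entries exceed
$\eta+e^{-L}/\min_{ij}p(G_{ij})$ is the table of some $C^\sigma$,
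$\sigma\in\cG$, with fixed maps. Among (m1)--(m4) and (m7), only the active
units may change.

\textbf{(II) Refit maps.} If the maps are refit, every table with entries above
$\eps$ and column sums $c$ is the table of a twin of $C$. The twin has the same
$\cenc$, the same prototypes, and exactly the same (m1)--(m4) and (m7).

\textbf{(III) The order $L^{-1/2}$ is optimal in (I).} For every large $L$
there is a $(0,L)$-resolved configuration of scale $4$, with $K=2$ and uniform
histograms, such that every configuration with the same data, prior, maps,
report and posterior means has $\A\ge1/(2\sqrt{L+\log2})$.
\end{theorem}

The decoder and the shapes of the posteriors and cells are arbitrary. The
numbers $N$ and $d$ enter only through $\eta$, $L$ and $D$. Choosing tables
with the original row and column sums preserves (m5) as well, which gives the
range of agreement.

\begin{corollary}[What the report determines]\label{cor:range}
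Let $\A_-=\max\{0,\max_i(r_i+c_i-1)\}$ and $\A_+=\sum_i\min(r_i,c_i)$. The
histograms force $\A\in[\A_-,\A_+]$. If all $r_i,c_j>K\eps$, then every number
in
\[
\bigl(\A_-+K(K-1)\eps,\ \ \A_+-K(K-1)\eps\bigr)
\]
is the agreement of a twin with exactly the report of $C$. This holds for fixed
maps and for refit maps.
\end{corollary}

For instance, if $r=c$ and no code has mass above one half, then
$[\A_-,\A_+]=[0,1]$.

\paragraph{The transport witness.}
The posteriors occupy so little prior mass that any one cell has room for all
of them. We send most of each posterior to a chosen cell. A fraction of order
$D/\sqrt L$ goes to a half-space at distance at most $\sqrt L$, where it acts
as a counterweight and steers the mean. This describes a coupling of $p$ with
itself. The next proposition, which needs no resolution hypothesis, converts
couplings into diffeomorphisms.

Let $\Gamma$ be the set of couplings $\gamma(dz,dz')$ of $p$ with $p$, and
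identify a map $\sigma$ with the law of $(z,\sigma z)$. A \emph{test} is a
finite sum of functionals $\gamma\mapsto\int\ell(z)b(z)f(z')\,d\gamma$, where
$\ell\in\{1,\ell_1,\dots,\ell_N\}$, $b$ is bounded and measurable, and $f$ is
measurable with at most linear growth.

\begin{proposition}[Exact smooth realization]\label{prop:smooth}
Let $\Phi$ be a finite vector of tests and $F\subset\R^d$ a finite set. For
every $y$ in the relative interior of the convex set $\Phi(\Gamma)$, some
$\sigma\in\cG$ fixes $F$ pointwise and satisfies $\Phi(\sigma)=y$.
\end{proposition}

Appendix~\ref{app:main} proves the results of this section.

\section{Invisibility at any rate}
\label{sec:local}

Part (I) has content only when $L>36K^4D^2$, far beyond the rates in the
experiments of \citet{hayashi-b}. Part (I$'$) needs much less, but gives up the
active units. We now match the whole report at any rate, in exchange for a
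local conclusion.

Let the posteriors be distinct Gaussians $N(m_n,\Sigma_n)$. Assume that each is
narrower than the prior in at least two directions, so that
$H_n=\Sigma_n^{-1}-I$ has at least two positive eigenvalues.

A \emph{crossing} is a point at which two smooth hypersurfaces, called walls,
meet transversally and have the following properties nearby. The map $\cenc$
takes values $i\ne i'$ on the two sides of the first wall. The map $\cdec$
takes values $j\ne j'$ on the two sides of the second. The function $\bar\ell$
is not constant on any open piece of either wall. The last condition is
automatic for flat walls (Lemma~\ref{lem:algebra}), such as those of $k$-means
and of the Euclidean prototype rule for a ReLU decoder.

\begin{theorem}[One crossing suffices]\label{thm:local}
Suppose $C$ has a crossing, and let $T_t=T+t(e_i-e_{i'})(e_j-e_{j'})^\top$. The
following hold for all $t$ in a neighbourhood of zero.

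\textbf{(a) Same maps.} Some twin has table $T_t$ and exactly the report of
$C$. If the maps are refit, refitting returns the original two maps. If the
$H_n$ are not all proportional, the twin can also match all moments of $\qbar$
up to any prescribed degree, with the neighbourhood depending on that degree.

\textbf{(b) Same encoder.} Let the decoder be $N(g(z),s^2I)$ and the maps be
refit. Suppose that on some ball both maps are constant and $g$ is affine, with
a linear part $V$ such that $V^\top V$ is not a multiple of any $H_n$. Then for
some $\sigma\in\cG$, the model with the original encoder and decoder mean
$g\circ\sigma$ has table $T_t$ and exactly the report of $C$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:local}.

If $\{i,i'\}$ meets $\{j,j'\}$, agreement moves by $\pm t$ or $\pm2t$. Some
condition on the maps is necessary, since identical maps agree under every
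encoder. For a mean-field encoder, the condition on $V$ holds as soon as two of
its columns are not orthogonal. Part (b) then yields two mean-field Gaussian
VAEs that no statistic of the encoder can distinguish.

\section{Non-uniform masses, and all moments}

We return to the full package and allow any prior and data law.
\citet[Proposition~1]{hayashi-b} matches histograms and mutual information at
non-uniform masses and leaves the full package open. The answer depends on
ties. For a probability vector $\nu$, let
\[
\mathrm{tie}(\nu)=\sum\{\nu_i:\ \nu_i=\nu_j\text{ for some }j\ne i\}
\]
be the total mass of the codes whose mass is shared with another code.

\begin{theorem}[The exact reach of the full package]\label{thm:ties}
\textbf{(a) All moments.} Any two tables $T^1,T^2$ with equal row sums belong
to two configurations with common data, prior and maps, and equal (m1)--(m4)
and (m7). Both reconstruct perfectly, infer exactly and have
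$\KL(\qbar\Vert p)=\log2$. For each example, the two posteriors have finite and
equal mixed moments of every order.

\textbf{(b) Criterion.} Let $T^1$ have row and column sums $r,c$. Two
configurations with the same package and tables $T^1,T^2$ exist if and only if
$T^2(i,j)=T^1(\alpha i,\beta j)$ for permutations with $r\circ\alpha=r$ and
$c\circ\beta=c$. They can then be chosen as in (a).

\textbf{(c) Largest hidden difference.} Among pairs with the same package and
$r=c=\nu$, the maximum difference in agreement is $\mathrm{tie}(\nu)$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:ties}.

So agreements one and zero can be confused exactly when every used code is
tied. Uniform $\nu$ recovers Theorem~1(I) of \citet{hayashi-b}, and a single
pair gives the moment equalities of its part (I$'$) for all degrees. The
mismatch $\KL(\qbar\Vert p)$ also falls from the grid pair's $\log K$ to
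$\log2$. This is minimal: by data processing, a pair with agreements one and
zero has mismatch at least $\max\{-\log\Ap,-\log(1-\Ap)\}$.

\paragraph{Companions.}
Theorems~\ref{thm:main} and~\ref{thm:ties} combine to give an exact answer for
a given model. If the entries of $T$ exceed $\eps$, the agreements compatible
with its full package are exactly the numbers $\sum_iT(\alpha i,\beta i)$, with
$\alpha,\beta$ as in (b), and twins attain all of them.

The witness in (a) has a lognormal latent coordinate, and a heavy tail is
needed. For discrete data, exact inference gives $q(\cdot\mid x)\le p/p(x)$. If
$\E_pe^{t|z|}<\infty$ for some $t>0$, each posterior is then determined by its
moments.

\section{Related work}

\citet{hayashi-a} introduced codebook agreement and showed that histograms and
mutual information do not determine it. \citet{hayashi-b} is the closest work
and the source of the package and the questions studied here. Prior-preserving
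maps are a standard source of non-identifiability
\citep{hyvarinen,locatello,khemakhem}, and \citet{xi} characterize the
indeterminacies of generative models in these terms. Those results concern the
law of the data. We must also preserve posterior means, histograms and
prototypes while reaching a prescribed table. Under injectivity assumptions,
piecewise affine decoders with a Gaussian prior are identifiable up to an
orthogonal map \citep{kivva}, which is why we allow an extra smooth layer.

Proposition~\ref{prop:smooth} is a smooth, invertible relative of purification
\citep{dww}, and is close in spirit to the convexity theorem of \citet{bloch}.
Its proof uses the approximation theorem of \citet{brenier} and follows their
idea of passing through doubly stochastic matrices. It also uses
radius-dependent rotations, which appear in \citet{hyvarinen}. The moment
identity behind Theorem~\ref{thm:ties}(a) goes back to \citet{stieltjes} and
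\citet{heyde}.

\section{Conclusion}

The standard report of a well-resolved VAE says little more about agreement
than its two histograms do. For Gaussian encoders, one crossing of walls that
share a code leaves agreement undetermined at any rate. We do not bound the
length of that local interval, and we make no claim about which of these models
an optimizer finds. Symmetric summaries of the table remove the ambiguity up to
ties, but computing them already requires the table, from which agreement can
be read directly.

\appendix

\section{Proofs for Theorem~\ref{thm:main}}
\label{app:main}

\subsection{From couplings to diffeomorphisms}

We prove Proposition~\ref{prop:smooth}. Let $\Aut(p)$ be the group of
invertible $p$-preserving maps modulo null sets. Give it the weak topology:
$\sigma_k\to\sigma$ if $f\circ\sigma_k\to f\circ\sigma$ in $L^2(p)$ for all
$f\in L^2(p)$. It is a topological group, and convergence in measure implies
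weak convergence.

We use the following theorem of \citet{brenier}. \emph{For $d\ge2$, every
volume-preserving measurable map of $[0,1]^d$ is an $L^2$ limit of smooth
volume-preserving diffeomorphisms of the cube.} Conjugating by the
coordinatewise normal distribution function shows that smooth $p$-preserving
diffeomorphisms of $\R^d$ are dense in $\Aut(p)$.

\emph{Step 1: reduction to matrices.} For a partition $P_1,\dots,P_M$ of
$\R^d$ into sets of equal prior mass, the matrix
$W(\gamma)_{ab}=M\gamma(P_a\times P_b)$ is doubly stochastic. For each $\xi>0$
there are such a partition and a linear map $\Psi$ with
\begin{equation}\label{eq:finite}
|\Phi(\gamma)-\Psi(W(\gamma))|\le\xi\qquad\text{for all }\gamma\in\Gamma.
\end{equation}
To see this, let $f_\rho=|f|\mathbf 1_{\{|z|>\rho\}}$. The entropy inequality
for $\ell\gamma$ relative to $\gamma$ gives, for every $t>0$,
\[
\int\ell(z)f_\rho(z')\,d\gamma\le
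\frac1t\Bigl(\int\ell\log\ell\,dp+\log\int e^{tf_\rho}dp\Bigr).
\]
Taking $t$ large and then $\rho$ large makes this small uniformly in $\gamma$.
So we may truncate $f$, and after that $\ell b$, which lies in $L^1(p)$.
Finally, approximate the finitely many bounded functions in $L^1(p)$ by step
functions on a common equal-mass partition, keeping their bounds. The errors
are uniform in $\gamma$ because both marginals are $p$. This proves
\eqref{eq:finite}. Since $W$ is continuous on $\Aut(p)$ and $\xi$ is arbitrary,
$\Phi$ is continuous there too.

\emph{Step 2: a family of targets.} Choose a simplex
$\Delta\subset\Phi(\Gamma)$ and $\xi>0$ such that $\Delta$ contains the closed
ball $B$ of radius $3\xi$ about $y$ in the affine hull of $\Phi(\Gamma)$. Fix
the partition of Step~1 for this $\xi$. Choose couplings at the vertices and
interpolate affinely, obtaining $\gamma_v$ with $\Phi(\gamma_v)=v$ for
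$v\in\Delta$. List the permutations of $[M]$ as $\pi_1,\dots,\pi_J$, with
$J=M!$. Birkhoff's theorem at the vertices gives probability weights $w_k(v)$,
affine in $v$, with
\[
W(\gamma_v)_{ab}=\sum_kw_k(v)\mathbf 1\{\pi_ka=b\}.
\]

\emph{Step 3: a continuous family of measurable maps.} Let
$u(z)=p\{z':|z'|\le|z|\}$, which is uniform on $[0,1]$. Put
$s_k(v)=\sum_{l\le k}w_l(v)$. Fix $\zeta>0$ and a smooth $\chi:\R\to[0,1]$ that
vanishes on $(-\infty,\zeta]$ and equals one on $[2\zeta,\infty)$. Set
\[
\chi_{k,v}(u)=\chi(u-s_{k-1}(v))\,\chi(s_k(v)-u).
\]
Let $\varphi_{k,v}$ rotate $z$ in its first two coordinates by the angle
$(2\pi/J)\chi_{k,v}(u(z))$. It acts by a rotation on each centred sphere and is
the identity near zero and near infinity. Hence $\varphi_{k,v}\in\cG$, and it
depends continuously on $v$.

Give $Y=[0,1]\times[M]\times\mathbb Z_J\times[0,1]$ the uniform measure.
Atomless standard probability spaces are isomorphic, so there is an isomorphism
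$\alpha:Y\to(\R^d,p)$ that sends the points with second coordinate $a$ onto
$P_a$. There is also an isomorphism $\beta$ under which the first coordinate is
$u(z)$ and adding one to the third coordinate is rotation by $2\pi/J$. To build
$\beta$, cut the unit sphere into $J$ congruent sectors and identify one sector
with $[M]\times[0,1]$. Since $\pi_k^J$ is the identity, we can define
\[
\kappa_k(u,a,j,t)=(u,\pi_k^{-j}a,j,t),\qquad
h_k=\beta\kappa_k\alpha^{-1},\qquad
\tau_v=\prod_{k=1}^Jh_k^{-1}\varphi_{k,v}h_k .
\]
In the coordinates $\alpha$, the $k$th factor preserves $u$. It is the identity
where $\chi_{k,v}(u)=0$. Where $\chi_{k,v}(u)=1$, it sends $(u,a,j,t)$ to
$(u,\pi_ka,j+1,t)$. The function $\chi_{k,v}$ is supported in $(s_{k-1},s_k)$
and equals one there except on a set of length at most $4\zeta$. As $u$ and $a$
are independent, every entry of $W(\tau_v)-W(\gamma_v)$ is at most $4J\zeta$ in
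absolute value. For small $\zeta$, therefore,
\begin{equation}\label{eq:family}
\max_{v\in\Delta}|\Psi(W(\tau_v)-W(\gamma_v))|<\xi .
\end{equation}

\emph{Step 4: smoothing.} The matrix $W(\tau_v)$ is jointly continuous in
$(h_1,\dots,h_J,v)$, and $\Delta$ is compact. By density we can replace each
$h_k$ by a smooth $p$-preserving diffeomorphism and retain \eqref{eq:family}.
Every factor now lies in $\cG$. Next multiply $\chi_{k,v}$ by a smooth cutoff,
independent of $v$, that vanishes on the finite set $u(h_k(F))$ and equals one
outside a set of length $\zeta'$. Every factor then fixes $F$. The product
changes on a set of prior mass at most $J\zeta'$, so \eqref{eq:family} persists
for small $\zeta'$. Call the resulting continuous family $\sigma_v$.

\emph{Step 5: exactness.} Two uses of \eqref{eq:finite} and one of
\eqref{eq:family} give $|\Phi(\sigma_v)-v|\le3\xi$. Thus
$v\mapsto y+v-\Phi(\sigma_v)$ maps $B$ continuously into itself. Brouwer's
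theorem gives a fixed point, and there $\Phi(\sigma_v)=y$. \hfill$\square$

\subsection{The transport witness, in full}

We prove (I) and (II) together. Let $T'$ be the target table. Its entries
exceed $\eps$, so $\eps<\frac14$ and $L>576D^2$. Put $S=\bigcup_nS_n$ and
\[
\theta=\frac{5D}{\sqrt L},\qquad\lambda=\frac{D}{2\sqrt L},\qquad
\Lambda=e^{2L/3},\qquad p_0=e^{-D^2/2}.
\]
Then $\eps=\eta+\theta+2\lambda$, and the lower bound on $L$ gives
\begin{equation}\label{eq:numbers}
2\Lambda e^{-3L/4}\le\lambda,\qquad \lambda p_0>e^{-L},\qquad
p_0\ge\Lambda^{-1},\qquad
p\{z_1\ge\sqrt L\}\ge\frac{e^{-(\sqrt L+1)^2/2}}{\sqrt{2\pi}}\ge\Lambda^{-1}.
\end{equation}
Write $p_E=p(\cdot\mid E)$, with mean $\bar z_E$. For a unit vector $u$,
Jensen's inequality gives $e^{tu\cdot\bar z_E}\le e^{t^2/2}/p(E)$ for all $t$.
Hence
\begin{equation}\label{eq:bary}
|\bar z_E|\le\sqrt{2\log(1/p(E))}.
\end{equation}
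In particular $|\bar z_{G_{ij}}|\le D$.

\emph{The tests.} For $\gamma\in\Gamma$ let
$m_n(\gamma)=\int\ell_n(z)z'\,d\gamma$. Under the measure $\bar\ell(z)\gamma$,
let $T(\gamma)$ be the law of $(\cenc(z'),\cdec(z'))$ in case (I), and the law
of $(\cenc(z'),\cdec(z))$ in case (II). In case (II) include also
$A(\gamma)=\gamma\{\cenc(z')=\cdec(z)\}$. These tests form $\Phi$. Their target
$y$ consists of the means $m_n$, the table $T'$, and in case (II) the number
$\Ap$.

It suffices to find $\sigma\in\cG$ with $\Phi(\sigma)=y$ that, in case (II),
fixes the centres. This is clear in case (I). In case (II), equal means give
the same $\cenc$ and the same centres. The prototypes are then unchanged, so
the refit decoder map is $\cdec\circ\sigma^{-1}$. The twin therefore has table
$T(\sigma)$ and prior agreement $A(\sigma)$.

Let $\mathbb A$ be the affine space in which the table coordinates sum to one
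in case (I), or have column sums $c$ in case (II), and the other coordinates
are free. It contains $y$ and $\Phi(\Gamma)$. By
Proposition~\ref{prop:smooth}, we need only show that $y$ is interior to
$\Phi(\Gamma)$ in $\mathbb A$.

\emph{Separation.} Suppose it is not. Then some linear functional, nonconstant
on $\mathbb A$, satisfies
\begin{equation}\label{eq:sep}
\langle f,T(\gamma)-T'\rangle+\sum_na_n\cdot(m_n(\gamma)-m_n)
+b\,(A(\gamma)-\Ap)\le0\quad\text{for all }\gamma\in\Gamma,
\end{equation}
with $b=0$ in case (I). By subtracting constants we may assume that $\max f=0$
in case (I), and that each column of $f$ has maximum zero in case (II). At
least one of $f,a_1,\dots,a_N,b$ is nonzero. We construct a coupling for which
every term with a nonzero coefficient is positive.

\emph{The coupling.} Assign a cell $G(z)$ to each $z$. In case (I) use one cell
on which $f$ vanishes. In case (II) use $G_{i(j)j}$, where $j=\cdec(z)$ and
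$f(i(j),j)=0$. Put $u_n=a_n/|a_n|$, or $u_n=0$ if $a_n=0$. For $z\in S_n$ the
vector
\[
w(z)=\theta^{-1}\bigl(4Du_n-(1-\theta)\bar z_{G(z)}\bigr)
\]
has norm at most $5D/\theta=\sqrt L$. For a unit vector $e$, the half-space
$\{e\cdot z'\ge t\}$ has mean $\psi(t)e$, where $\psi(t)>t$ and $\psi$
increases continuously from $0$ to $\infty$. So there is a half-space $H(z)$
with mean $w(z)$, taken to be $\R^d$ if $w(z)=0$. By \eqref{eq:numbers} it has
prior mass at least $\Lambda^{-1}$. The probability measure
\[
k_z=(1-\theta)p_{G(z)}+\theta p_{H(z)}
\]
thus has mean $4Du_n$ and satisfies $k_z\le\Lambda p$. It takes finitely many
values as $z$ varies. Define $\varrho(dz,dz')=\mathbf 1_S(z)p(dz)k_z(dz')$, and
let $\varrho^\top$ be $\varrho$ with its arguments exchanged.

Let $(G,G')=(G_{12},G_{21})$ if $b\ge0$, and $(G,G')=(G_{11},G_{22})$
otherwise. Put $\omega=p_0(p_G\otimes p_{G'}+p_{G'}\otimes p_G)$, whose
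marginals are at most $p$. The symmetric measure
\[
(1-2\lambda)(\varrho+\varrho^\top)+\lambda\omega
\]
has marginal density at most $(1-2\lambda)(1+\Lambda e^{-L})+\lambda\le1$ with
respect to $p$. Placing the missing mass on the diagonal $z'=z$ gives a
coupling $\gamma\in\Gamma$.

\emph{The table term.} Under $\bar\ell\gamma$, the event $z'\in G(z)$ has
probability at least $(1-2\lambda)(1-\eta)(1-\theta)\ge1-\eps$. Hence
$\langle f,T(\gamma)\rangle\ge-\eps\|f\|_\infty$. If $f\ne0$, then
$\langle f,T'\rangle<-\eps\|f\|_\infty$, because $f\le0$ and all entries of
$T'$ exceed $\eps$. The first term of \eqref{eq:sep} is then positive.

\emph{The mean terms.} Suppose $a_n\ne0$. The four parts of $\gamma$ contribute
to $u_n\cdot m_n(\gamma)$ as follows.
\begin{itemize}
\item The part $\varrho$ contributes at least $4D(1-2\lambda)(1-2\eta)>2D$,
since $q_n$ puts mass at least $1-\eta$ on $S_n$ and at most $\eta$ on the rest
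of $S$.
\item The second marginal of $\ell_n\varrho^\top$ is at most
$\Lambda\mathbf 1_Sp$. By H\"older's inequality its contribution is at most
$3^{1/4}\Lambda p(S)^{3/4}\le\lambda$ in absolute value.
\item The second marginal of $\lambda\ell_n\omega$ is a nonnegative combination
of $p_G$ and $p_{G'}$ of mass at most $\lambda$. It contributes at least
$-\lambda D$.
\item The diagonal gives a measure dominated by $q_n$, of mass at most
$\eta+2\lambda<\frac14$. By Cauchy--Schwarz it contributes at least $-D/2$.
\end{itemize}
The total exceeds $(\frac32-2\lambda)D>D\ge u_n\cdot m_n$. So the $n$th mean
term is positive.

\emph{The prior term.} The diagonal coupling has $A=\Ap$. Replacing diagonal
mass by $(1-2\lambda)(\varrho+\varrho^\top)$ changes $A$ by at most $2e^{-L}$.
Replacing diagonal mass by $\lambda\omega$ changes it by $2\lambda p_0$ if
$b\ge0$, and by $-2\lambda p_0$ otherwise. By \eqref{eq:numbers}, the last term
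of \eqref{eq:sep} is positive when $b\ne0$.

This contradicts \eqref{eq:sep} and proves (I) and (II).

\emph{Part (I$'$).} Keep only the table tests of case (I), and let $G$ be a
cell on which the normalized $f$ vanishes. Use $k_z=p_G$ and
$\lambda'=e^{-L}/\min_{ij}p(G_{ij})$. The measure
$(1-\lambda')(\varrho+\varrho^\top)$ has marginal density at most
$(1-\lambda')(1+\lambda')\le1$, so it extends to a coupling. That coupling
sends $\qbar$-mass at least $1-\eta-\lambda'$ into $G$. The estimate for the
table term applies with $\eta+\lambda'$ in place of $\eps$. \hfill$\square$

\subsection{Optimality of the order}

Take $d=K=N=2$ and $R=L+\log2$. Let $\cenc$ be the sign of $z_1$. Let $\cdec$
equal $\cenc$ where $|z_1|\ge1$ and be its opposite elsewhere. Choose
$S_1\subset[2,3]\times[0,1]$ of prior mass $e^{-R}$, and put $S_2=-S_1$. The
decoder emits $x_n$ on $S_n$ and a third symbol elsewhere, and $q_n=p_{S_n}$.
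This configuration is $(0,L)$-resolved with scale $4$, and its histograms are
uniform.

Consider a competitor as in (III), with posteriors $q'_n$. Its reconstruction
term is zero, so $q_1'$ is carried by the set $S'$ on which its decoder emits
$x_1$ surely. Equal likelihoods give $p(S')\le e^{-R}$. Equal rates give
$R=\KL(q_1'\Vert p_{S'})-\log p(S')$. It follows that $q_1'=p_{S'}$ and
$p(S')=e^{-R}$.

Let $a=q_1'\{|z_1|\ge1\}$. The mean of $z_1$ is at least $2$, so $a>0$, and
\eqref{eq:bary} yields $2\le1+a\sqrt{2R+2\log(1/a)}$. Since
$2a^2\log(1/a)\le1/e$, we obtain $2Ra^2\ge1-1/e$, and so $a\ge1/(2\sqrt R)$.
The same argument applies to $q_2'$. Agreement is the average of these two
probabilities. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:range}}

Consider nonnegative matrices $U$ with row sums $r'$, column sums $c'$ and
total mass $s$. Their traces fill the classical Fr\'echet interval
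\[
\Bigl[\max\{0,\max_i(r_i'+c_i'-s)\},\ \sum_i\min(r_i',c_i')\Bigr].
\]
Indeed, $r_i'+c_i'-s\le U(i,i)\le\min(r_i',c_i')$. The upper endpoint is
reached by filling the diagonal first. For the lower endpoint, a minimal set of
rows and columns covering the off-diagonal cells consists of all rows, all
columns, or everything except row $i$ and column $i$. By max-flow min-cut, mass
$\min\{s,\min_i(2s-r_i'-c_i')\}$ fits off the diagonal, and any completion
reaches the lower endpoint. Convexity gives the values in between.

Taking $(r',c')=(r,c)$ proves the first claim. For the second, take $\eps'$
slightly above $\eps$, and let $T'(i,j)=\eps'+U(i,j)$ with $r_i'=r_i-K\eps'$
and $c_j'=c_j-K\eps'$. The traces of these tables cover
$[\A_-+K(K-1)\eps',\,\A_+-K(K-1)\eps']$. Apply Theorem~\ref{thm:main}(I) or
(II), and let $\eps'$ decrease to $\eps$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:local}}
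\label{app:local}

Write $\ell_n=e^{Q_n}$, where $Q_n$ is quadratic with Hessian $-H_n$. The
posteriors are distinct, so $Q_n-Q_{n'}$ is nonconstant for $n\ne n'$. For
vectors write $(v\wedge w)_{ab}=v_aw_b-v_bw_a$.

\begin{lemma}\label{lem:algebra}
(i) If polynomials $P_n$ satisfy $\sum_nP_ne^{Q_n}=0$ on a ball, then all $P_n$
vanish.
(ii) The function $\bar\ell$ is not constant on an open piece of a hyperplane.
(iii) If $H$ has rank at least two and $Hz\wedge H'z=0$ for all $z$, then $H'$
is a multiple of $H$.
\end{lemma}

\begin{proof}
(i) By analyticity the identity holds everywhere. Restrict to a line on which
the nonzero $P_n$ stay nonzero and all differences $Q_n-Q_{n'}$ stay
nonconstant. If any term were nonzero, one term would dominate the others at
infinity.

(ii) Constancy would extend to the whole hyperplane. Since $H_1$ has two
positive eigenvalues, the hyperplane contains a line on which $Q_1$ is
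nonconstant. On this line, group the terms whose exponents differ by constants.
The group containing $Q_1$ has a positive coefficient, and the growth
comparison in (i) shows that the sum cannot be constant.

(iii) For $Hz\ne0$ write $H'z=t(z)Hz$. If $Hz$ and $Hz'$ are independent,
evaluation at $z+z'$ gives $t(z)=t(z')$. If they are parallel, compare both
with a third point whose image is independent of them. So $t$ is constant on a
dense set.
\end{proof}

\emph{Three balls.} For (a), choose disjoint small balls $B_1,B_2$ centred on
the encoder wall, with $\cdec=j$ on $B_1$ and $\cdec=j'$ on $B_2$. Put
$E_k=B_k\cap\{\cenc=i\}$. Let $B_0$ be a further ball on which both maps are
constant.

For (b), centre $B_1,B_2$ on the decoder wall, with $\cenc=i$ on $B_1$ and
$\cenc=i'$ on $B_2$. Put $E_k=B_k\cap\{\cdec=j\}$, and take $B_0$ inside the
ball of the hypothesis. In both cases choose the three balls disjoint and, if
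the maps are refit, free of the centres $\mu_1,\dots,\mu_K$.

\emph{First variations.} For $\psi\in C_c^\infty(B_k)$ and coordinates
$a\ne b$, divide the field $(\partial_b\psi)e_a-(\partial_a\psi)e_b$ by the
prior density. The flow of the resulting field lies in $\cG$ and preserves each
ball. For $f\in L^1(\ell p)$, with $\ell=\ell_n$ or $\bar\ell$, the functional
\[
\sigma\mapsto\int\ell\,(f\circ\sigma)\,dp=\int(\ell\circ\sigma^{-1})f\,dp
\]
is smooth in the times of any finite composition of these flows. Its derivative
at the identity along one flow is $-\int f(\nabla\ell\wedge\nabla\psi)_{ab}\,dz$.
Integration by parts turns this into
\begin{equation}\label{eq:var}
\int\psi\,(\nabla\ell\wedge\nabla f)_{ab}\,dz
\qquad\text{or}\qquad
-\int_{\partial E_k\cap B_k}\psi\,(\nabla\ell\wedge\mathbf n)_{ab}\,dS.
\end{equation}
The first form holds when $f$ is smooth on $B_k$. The second holds for
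$f=\mathbf 1_{E_k}$, with outer normal $\mathbf n$.

Let $F_k(\sigma)=\qbar(\sigma^{-1}E_k)$ for $k=1,2$. In (a), the \emph{side
constraints} are the posterior means of $C^\sigma$ and, if requested, its
aggregate monomial moments from degree two up to the prescribed degree. In (b),
they are the reconstruction terms $\E_{q_n}\log p(x_n\mid\sigma z)$. We claim
that the first variations of all these functionals are linearly independent.

\emph{Independence.} Suppose a linear combination has zero first variation.
Fields in $B_0$ do not affect $F_1$ or $F_2$. By \eqref{eq:var},
$\sum_ne^{Q_n}\nabla Q_n\wedge\nabla f_n=0$ on $B_0$, where the $f_n$ are
polynomials there. In (a), $f_n=a_n\cdot z+P$, and $P$ has no terms of degree
below two. In (b), $f_n=a_n\log p(x_n\mid\cdot)$ with scalar $a_n$.
Lemma~\ref{lem:algebra}(i) gives the polynomial identities
$\nabla Q_n\wedge\nabla f_n=0$.

In (a), suppose $P\ne0$, with top homogeneous part $P^*$. Comparing top degrees
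gives $H_nz\wedge\nabla P^*=0$ for every $n$. As $\nabla P^*\ne0$ on a dense
set, $H_1z\wedge H_nz=0$ everywhere. By Lemma~\ref{lem:algebra}(iii) all $H_n$
are proportional, which was excluded when moments are requested. So $P=0$. Then
$H_nz\wedge a_n=0$ for all $z$, and $a_n=0$ because $H_n$ has rank at least
two.

In (b), the top-degree terms give $a_nH_nz\wedge V^\top Vz=0$.
Lemma~\ref{lem:algebra}(iii) and the hypothesis on $V$ give $a_n=0$.

Only $F_1$ and $F_2$ remain. The function $\bar\ell$ has a nonzero tangential
gradient at some point of the wall in $B_k$, so $\nabla\bar\ell\wedge\mathbf n\ne0$
there. By \eqref{eq:var}, a field supported near that point changes $F_k$ to
first order and leaves the other functional fixed. This proves the claim.

\emph{Conclusion.} Choose as many flows as there are functionals, with an
invertible matrix of first variations. For small $t$, the inverse function
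theorem gives a composition $\sigma$ that raises $F_1$ by $t$, lowers $F_2$ by
$t$, and preserves all side constraints. Each ball keeps its $\qbar$-mass, so
$\qbar(\sigma^{-1}G_{kl})=T_t(k,l)$ for all $k,l$. The table $T_t$ has the row
and column sums of $T$.

In (a), $C^\sigma$ is a twin with table $T_t$. The map $\sigma$ fixes the
centres, and $\cdec\circ\sigma^{-1}=\cdec$. So refitting returns both maps, and
$\Ap$ is unchanged.

In (b), the encoder, the generative law and the reconstruction terms are
unchanged, which gives (m1)--(m4). The prototypes are unchanged too, so the
refit maps are $\cenc=\cenc\circ\sigma$ and $\cdec\circ\sigma$. Their cells are
$\sigma^{-1}G_{kl}$. These have the original prior masses and have
$\qbar$-masses $T_t(k,l)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ties}}
\label{app:ties}

\emph{(a).} Under the prior, let $z_1$ and $\log z_2$ be independent standard
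normal variables. Put $E^1=\{z_2>0:\sin(2\pi\log z_2)>0\}$, and let $E^2$ be
its complement in $(0,\infty)$. Each has probability $\frac12$. Weighting by
$z_2^k$ shifts the law of $\log z_2$ by $k$, and both events are invariant
under integer shifts. Hence
\begin{equation}\label{eq:lognormal}
\E[z_2^k\mid z_2\in E^s]=e^{k^2/2}\qquad(k=0,1,2,\dots;\ s=1,2).
\end{equation}
For the indices with $r_i>0$, partition $\R$ into intervals $I_i$ of Gaussian
mass $r_i$, and let the datum $x_i$ have probability $r_i$. Set $\cenc=i$ where
$z_1\in I_i$. The sets $S_i^s=I_i\times E^s$ partition the latent space. Split
$S_i^s$ into $K$ measurable pieces of prior masses $T^s(i,j)/2$, and set
$\cdec=j$ on the $j$th piece. Both maps are now defined independently of the
configuration.

In configuration $s$, the decoder emits $x_i$ on $S_i^s$ and one extra symbol
elsewhere. The encoder is $p(\cdot\mid S_i^s)$, which is the exact posterior.
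The table is $T^s$. In both configurations the reconstruction term is zero and
the rate of $x_i$ is $\log(2/r_i)$. The generative law gives mass $r_i/2$ to
$x_i$ and $\frac12$ to the extra symbol. Also $I(x;z)$ is the entropy of $r$,
and $\qbar=p(\cdot\mid z_2\in E^s)$ has divergence $\log2$ from $p$. By
\eqref{eq:lognormal},
\[
\E[z_1^lz_2^k\mid x_i]=\E_p[z_1^l\mid z_1\in I_i]\,e^{k^2/2}
\]
for both values of $s$. In particular the active units coincide. The common
prior and maps give a common $\Ap$.

\emph{(b).} The indicator of the set of row and column rearrangements of $T^1$
is one of the functions in (m6). So equal packages force
$T^2(i,j)=T^1(\alpha i,\beta j)$ for some permutations. The row and column sums
of $T^2$ are then $r\circ\alpha$ and $c\circ\beta$, and by (m5) they equal $r$
and $c$. Conversely, such tables have the same (m5) and (m6), and part (a)
supplies the other items.

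\emph{(c).} The permutations in (b) fix every untied index $i$, so
$T^1(i,i)=T^2(i,i)$ there. At a tied index both entries lie in $[0,\nu_i]$. The
agreements therefore differ by at most $\mathrm{tie}(\nu)$. For equality, take
$T^1=\mathrm{diag}(\nu)$, let $\alpha$ be the identity, and let $\beta$ cycle
each class of equal masses. \hfill$\square$

\end{document}
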